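# Tail Quantile Estimation for Deficit Round Robin Queues Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service-level agreements call for extreme quantiles of steady-state response times. Guang et al. (2022) estimate such quantiles for non-preemptive priority queues by importance sampling, and propose an extension to fair schedulers such as deficit round robin (DRR). We prove a limit on any such extension. Consider one server with Poisson arrivals, exponential service times, load $\rho<1$, and a number of classes that is part of the input. Under DRR, and also under self-clocked fair queueing, it is NP-hard to approximate the $(1-2^{-n})$-quantile to relative error $n^{-c}$, for every fixed $c>0$. This holds even if the running time may be polynomial in $n$, in $1/(1-\rho)$, and in the model parameters and their reciprocals. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no unbiased simulation method for the tail probability has both polynomial cost and polynomial relative variance on all such systems. Under priority scheduling, the same quantile can be computed in polynomial time.

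## 1 INTRODUCTION

A provider who signs a service-level agreement (SLA) must name a delay $\gamma$ for which
$$P(\text{response time}>\gamma)\le 1-p,$$
where $p$ is very close to 1. The smallest such $\gamma$ is the $p$-quantile $Q(p)$. Guang et al. (2022) estimate it for a Markovian single-server queue with non-preemptive priorities. They use regenerative simulation with an importance sampling (IS) distribution tuned by the cross-entropy (CE) method, and in their experiments the running time grows slowly as $p\to1$. They close by proposing to carry the framework over to weighted fair queueing (WFQ) and deficit round robin (DRR).

In this paper, we keep their traffic model and change only the scheduler. We treat DRR and self-clocked fair queueing (SCFQ), a standard variant of WFQ. For both, we show that approximating $Q(1-2^{-n})$ to relative error $n^{-c}$ is NP-hard when the number of classes is part of the input. So is approximating the tail probability at level $\gamma$ within a factor $\exp(\gamma^{1-c})$ (Theorem 1). All numbers in the reduction have polynomial magnitude, so the result applies at the accuracy that Monte Carlo methods aim for. In comparison, priority scheduling admits a polynomial algorithm. Moreover, the tail exponent of our hard systems is given, to higher accuracy, by an explicit formula once the scheduler is replaced by preemptive generalized processor sharing (GPS).

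Our result belongs to the study of limits on rare event simulation. Glasserman and Kou (1995) and de Boer (2006) show that state-independent IS can fail for tandem queues. Those results concern one family of samplers, and state-dependent IS overcomes them (Dupuis, Sezer and Wang 2007). Large deviations for fair scheduling have mostly been studied in the GPS model (Zhang 1998; Bertsimas, Paschalidis and Tsitsiklis 1999). The fact that saved deficits add to the delay under DRR is familiar from worst-case analysis, see Tabatabaee and Le Boudec (2021). Worst-case analysis of feed-forward networks is known to be NP-hard (Bouillard, Jouhet and Thierry 2010). The closest earlier work is Gamarnik (2002). He proves that large deviation rates are undecidable for constrained random walks, and for queueing systems whose scheduling rule is part of the input and encodes a counter machine. Here the scheduler is fixed and standard, each job is served once, and the instance is encoded in rates and weights alone. We know of no earlier hardness result for approximating tails in this setting.

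**Organization of the paper:** Section 2 defines the schedulers and the estimation problem. Section 3 builds the hard systems. Section 4 bounds their tail probabilities and proves the main theorem. Section 5 compares them with priority queueing and GPS.

## 2 PROBLEM SETTING

A non-idling, non-preemptive server of unit speed serves $K$ classes. Class $j$ has Poisson arrivals of rate $\lambda_j$, exponential job sizes of mean $1/\mu_j$, and a weight $w_j>0$. All inputs are independent, and each class is served in order of arrival. We write $\rho_j=\lambda_j/\mu_j$ and assume $\rho=\sum_j\rho_j<1$. For the steady-state response time $R_k$ of class $k$, let
$$Q_k(p)=\inf\{\gamma:P(R_k>\gamma)\le1-p\}.$$

- **DRR** (Shreedhar and Varghese 1996). The server visits the classes in cyclic rounds, with no switchover time, and each busy period opens a new round. A visit to a nonempty class $j$ adds the quantum $\omega w_j$ to its deficit counter. Jobs are then served as long as the counter covers the oldest one, and their sizes are subtracted from it. The counter is reset if the class empties.
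- **SCFQ** (Golestani 1994). Let $V$ be the finish tag of the job most recently taken into service. An arriving class-$j$ job gets a start tag, equal to the larger of $V$ and the previous finish tag of its class. Its finish tag is the start tag plus its size divided by $w_j$. The server always selects the smallest finish tag.

We use only three properties shared by these schedulers. Processes are right-continuous, and $f(s,t)$ means $f(t)-f(s)$. Let $D_j$ be the cumulative service of class $j$. There are a nondecreasing *virtual time* $V$ and nondecreasing cumulative *credits* $C_j$, assigned to the jobs of class $j$ in order of arrival, such that:

- **(C1)** $H_j=C_j-D_j$ lies between 0 and the remaining size of the oldest class-$j$ job present. It is 0 if there is no such job.
- **(C2)** $C_j(s,t)\le w_j(V(s,t)+\omega)$. If class $j$ is nonempty throughout $[s,t]$, then also $C_j(s,t)\ge w_j(V(s,t)-\omega)$.
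- **(C3)** A job is fully credited by the time it enters service.

For DRR, let $V$ be $\omega$ times the number of completed rounds. View each quantum as a budget that pays for the oldest job, which is served as soon as it is fully paid. Credit is the amount paid. An interval with $r$ round completions meets at most $r+1$ rounds and contains at least $r-1$, which gives (C2).

For SCFQ, credit a job with $w_j$ times the length of the part of its tag interval that lies below $V$. The tag intervals of a class are disjoint, and are adjacent within a nonempty period. During such a period, $V$ lies in the interval of the oldest job. So the three properties hold with any $\omega\ge0$.

An input consists of rational parameters, a class $k$, and an integer $n$ specifying $p=1-2^{-n}$. Its **size** is the sum of its bit length, $n$, $1/(1-\rho)$, and all parameters and their reciprocals. This measure is generous to simulation, since it pays for long regenerative cycles and widely different rates. For tail probabilities, an integer level $\gamma$ takes the place of $n$.

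## 3 INSTANCE DESIGN

We reduce from the following problem. Given positive integers $a_1,a_2,\dots$ with sum $N$, and a divisor $m$ of $N$, can the integers be split into $m$ groups of sum $N/m$? This contains 3-Partition, so it is NP-complete even when $N$ is written in unary (Garey and Johnson 1979). After scaling the integers, we may assume that $N$ exceeds any fixed constant. Constants in $O(\cdot)$ are absolute, and
$$\epsilon=N^{-4},\qquad \sigma=\epsilon^4 .$$

The idea is as follows. Suppose that a background class keeps the server busy, and a lightly loaded class receives one very large job. While this job collects credit, its class uses no service and work piles up behind it. Both the job and the pile can later delay a tagged job. But each class that is stuck in this way shortens the rounds, so the others need larger jobs to remain stuck. The likelihood of a long delay therefore depends on the *order* in which the classes become stuck.

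The construction has three components. We define the light classes (Section 3.1), attach tilting parameters to each order (Section 3.2), and show that the best order solves the partition problem (Section 3.3).

### 3.1 Light Classes

The set $J$ of light classes has one *item* class for each $a_j$, and $m$ *separator* classes. Thus $q=|J|\le2N$. The separators play the role of the "enforcers" in classical scheduling reductions (Garey and Johnson 1979). Each light class has a mass $x_j$, a ratio $r_j$ and a service rate $\mu_j$:

| class | $x_j$ | $r_j$ | $\mu_j$ |
|---|---|---|---|
| item $j$ | $a_j/N$ | $r_{\rm I}=3/5$ | $6/5$ |
| separator $i$ | $1/m$ | $r_{\rm S}=27/200$ | $\frac{27}{25}-\frac{729}{11950}\,\epsilon\,\ell_i$ |

Here
$$\ell_i=\frac{32}{27}-\frac{40}{243}\cdot\frac im-\frac{67}{270}\,s_i,\qquad s_i=\frac{2i-1}{m}.\tag{1}$$
We set
$$\rho_j=\epsilon x_j,\qquad \lambda_j=\mu_j\rho_j,\qquad d_j=r_j\rho_j,\qquad w_j=\frac{d_j}{\mu_j-1}.$$
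The light classes have total load $2\epsilon$ and total weight $W=\sum_{j\in J}w_j=O(\epsilon)$. Also $w_j\ge\epsilon/N$.

For any class, the work arriving per unit time has log-moment generating function
$$\kappa_j(\theta)=\frac{\lambda_j\theta}{\mu_j-\theta}.$$
Under exponential tilting by $\theta$, work arrives at mean rate $\kappa_j'(\theta)$.

For $j\in J$, put $f_j(u)=w_j\kappa_j^{-1}(u)=w_j\mu_ju/(\lambda_j+u)$. Then
$$f_j'(d_j)=U(\mu_j,r_j),\qquad U(\mu,r)=\frac{r\mu^2}{(\mu-1)(\mu+r)^2}.$$
We have $U=4/3$ at both $(6/5,r_{\rm I})$ and $(27/25,r_{\rm S})$. At the second point, $\partial U/\partial\mu=-11950/729$. Hence
$$f_j'(d_j)=\tfrac43\ \text{ for items},\qquad f_j'(d_j)=\tfrac43+\epsilon\ell_i+O(\epsilon^2)\ \text{ for separator }i.\tag{2}$$

### 3.2 Tilting Parameters for an Order

For $S\subseteq J$, write $d(S)=\sum_{j\in S}d_j$ and
$$g(S)=d(S)-\sum_{i\in J\setminus S}\kappa_i(d(S)).$$
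Fix an order $\pi$ of $J$. Let $S_j^-$ and $S_j^+$ be the sets of classes before and after $j$. Define
$$g_j=g(S_j^-\cup\{j\})-g(S_j^-),\quad \theta_j=\kappa_j^{-1}(g_j),\quad \nu_j=\kappa_j'(\theta_j),\quad \Psi(\pi)=\sum_{j\in J}w_j\theta_j .$$
Explicitly,
$$g_j=d_j+\kappa_j(d(S_j^-))-\sum_{i\in S_j^+}\big[\kappa_i(d(S_j^-)+d_j)-\kappa_i(d(S_j^-))\big].$$
Since $d(J)\le\epsilon$ and $\kappa_i'=\rho_i(1+O(\epsilon))$ on $[0,\epsilon]$, it follows that
$$g_j-d_j=\epsilon^2x_jy_j+O(\epsilon^3x_j),\qquad y_j=\sum_{i\in S_j^-}r_ix_i-r_j\sum_{i\in S_j^+}x_i.\tag{3}$$
In particular, $\theta_j$ is within $O(\epsilon)$ of $2/5$ or of $3/25$, and $w_j/\nu_j=f_j'(g_j)$. So, for every order,
$$0.1<\theta_j<0.5,\qquad \frac{w_j}{\nu_j}=\frac43+O(\epsilon),\qquad \nu_j\le\frac45w_j\le\tilde w_j:=\frac{w_j}{1+W}.\tag{4}$$

Given times $(h_j)_{j\in J}$, define
$$b(t)=\sum_{j\in J}d_j1_{\{t\ge h_j\}},\qquad \psi_j(t)=\begin{cases}b(t),&t<h_j,\\ \theta_j,&t\ge h_j.\end{cases}\tag{5}$$

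**Lemma 1.** *For every $t$, we have $\sum_{j\in J}\kappa_j(\psi_j(t))\ge b(t)$. Equality holds if the $h_j$ are nondecreasing along $\pi$.*

*Proof.* With $S=\{j:h_j\le t\}$, the difference of the two sides is $\sum_{j\in S}g_j-g(S)$. It vanishes if $S$ is an initial segment of $\pi$.

For general $S$, we use the argument of Shapley (1971) for convex games. Take any $S'\subseteq J$ and distinct $j,l\notin S'$, and put $u=d(S')$. The mixed second difference of $g$ at $S'$ in $j$ and $l$ equals
$$\kappa_j(u+d_l)-\kappa_j(u)+\kappa_l(u+d_j)-\kappa_l(u)-O(\epsilon)d_jd_l\ \ge\ \rho_jd_l+\rho_ld_j-O(\epsilon)d_jd_l\ \ge\ 0 .$$
So $g$ is supermodular, and $g_j\ge g((S\cap S_j^-)\cup\{j\})-g(S\cap S_j^-)$. Summing over $j\in S$ completes the proof. ∎

### 3.3 From Orders to Partitions

**Lemma 2.** *One can compute, in time polynomial in $N$, a rational number $\alpha=1+O(\epsilon)$ such that $\Delta(\pi)=\alpha-1-W+\Psi(\pi)$ has the following properties.*

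1. *If a partition exists, then $\Delta(\pi)=O(\sigma)$ for some $\pi$.*
2. *If no partition exists, then $\Delta(\pi)\ge N\sigma/20$ for every $\pi$.*

*Proof.* We expand $\Psi(\pi)=\sum_jf_j(g_j)$ around $\Psi_0=\sum_jf_j(d_j)$. We have
$$\tfrac12f_j''(d_j)=-\frac{f_j'(d_j)}{\rho_j(\mu_j+r_j)},\qquad f_j'''=O(\rho_j^{-2}).$$
Also $\sum_j(g_j-d_j)=g(J)-d(J)=0$, so the constant $4/3$ in (2) cancels exactly from the linear term. By (2) and (3),
$$\Psi(\pi)=\Psi_0+\epsilon^3T(\pi)+O(\sigma),\qquad T(\pi)=\frac1m\sum_{\text{separators}}(\ell_jy_j-c_{\rm S}y_j^2)-c_{\rm I}\sum_{\text{items}}x_jy_j^2,$$
where $c_{\rm I}=20/27$ and $c_{\rm S}=800/729$.

Let $\bar r=r_{\rm I}+r_{\rm S}=147/200$. Lay the items along $[0,1]$ in the order $\pi$, as intervals of length $x_j$. Consider the $i$-th separator to appear in $\pi$. Let $z_i$ be the item mass before it, and let $\ell_{(i)}$ and $y_{(i)}$ be its values of $\ell$ and $y$. Then
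$$y_{(i)}=\bar rz_i+r_{\rm S}(s_i-2).$$

Put $y(u)=2r_{\rm I}(u-1)+\frac{\bar r}{m}\#\{i:z_i<u\}$. For an item, $y_j$ is the value of $y(\cdot)$ at the midpoint of its interval, on which $y(\cdot)$ is linear. So the integral of $y^2$ over that interval is $x_jy_j^2+r_{\rm I}^2x_j^3/3$. Moreover,
$$\int_0^1y(u)^2du=\frac43r_{\rm I}^2+\frac1m\sum_{i=1}^m\big[\bar r^2s_i(1-z_i)-2r_{\rm I}\bar r(1-z_i)^2\big].$$
Therefore
$$T(\pi)=T_1+\frac1m\sum_{i=1}^m\Big\{\ell_{(i)}y_{(i)}-c_{\rm S}y_{(i)}^2+2c_{\rm I}r_{\rm I}\bar r(1-z_i)^2-c_{\rm I}\bar r^2s_i(1-z_i)\Big\},\tag{6}$$
where $T_1=c_{\rm I}r_{\rm I}^2\big(\sum_{\text{items}}x_j^3-4\big)/3$ does not depend on $\pi$.

The $y_{(i)}$ increase with $i$ and the $\ell_i$ decrease. By the rearrangement inequality, replacing each $\ell_{(i)}$ by $\ell_i$ cannot increase (6). After this replacement, the $i$-th summand is a quadratic in $z_i$. By (1), its derivative is
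$$\bar r\Big(\ell_i+\frac{40}{243}z_i+\frac{67}{270}s_i-\frac{32}{27}\Big)=\frac{49}{405}\Big(z_i-\frac im\Big).$$

Let $T_0$ be the value of (6) at $\ell_{(i)}=\ell_i$ and $z_i=i/m$. This number can be computed whether or not a partition exists. We have shown that
$$T(\pi)\ge T_0+\frac{49}{810\,m}\sum_{i=1}^m\Big(z_i-\frac im\Big)^2,$$
with equality when the separators appear in their natural order.

Set $\alpha=1+W-\Psi_0-\epsilon^3T_0$, so that $\Delta(\pi)=\epsilon^3(T(\pi)-T_0)+O(\sigma)$. A partition gives an order with $T(\pi)=T_0$. If there is no partition, every order has some $|z_i-i/m|\ge1/N$. Then
$$\Delta(\pi)\ge\frac{49}{810}\epsilon^3N^{-3}-O(\sigma)\ge \frac{N\sigma}{20}.\qquad ∎$$

We can now give the complete system.

> **Construction 1.**
> **Input:** the integers $a_j$ and $m$.
> 1. **Light classes.** Create the classes of Section 3.1, and compute $\alpha$ from Lemma 2.
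> 2. **Background class $*$.** Set $w_*=1$, $\mu_*=1/\sigma$ and $\rho_*=1-2\epsilon-\sigma^2$.
> 3. **Target class $0$.** Set $w_0=\sigma$, $\mu_0=\alpha/\sigma$ and $\lambda_0=\sigma^7$.
> 4. **Quanta.** Set $\omega=\epsilon^{-2}$.
>
> **Output:** a system with $q+2$ classes, and the number $\eta=1-d(J)$.

**Remark 1.** Here $1-\rho\ge\sigma^2/2$, and all parameters, their reciprocals and their bit lengths are polynomially bounded in $N$. Every quantum exceeds the mean job size of its class.

## 4 HARDNESS OF TAIL ESTIMATION

Write $R=R_0$. Since Poisson arrivals see time averages, $R$ is the response time of a *tagged* class-0 job added to the stationary system at time 0. Throughout this section,
$$\gamma\ge\sigma^{-7},\qquad \xi=\sigma\gamma,\qquad \tau=\sigma^2\gamma .$$
We often use that $\omega\le\tau$, that $qw_j\le1$ for $j\in J$, and that $q^2\tau/(w_j\xi)$ tends to 0 as $N\to\infty$.

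### 4.1 Upper Bound on the Tail Probability

**Lemma 3.** *If no partition exists, then under DRR and under SCFQ,*
$$P(R>\gamma)\le\exp\{-(\eta+N\sigma/50)\gamma\}.$$

*Proof.* We find a sum of independent variables that has a small exponential moment and is large when $R>\gamma$.

**Step 1: Negligible events.** Let $L=\lceil\sigma^{-5}\gamma\rceil$. Let $B$ be the class-0 work arriving in $[-L,0]$, including the tagged job. Then
$$\mathbb E\,e^{(1-\sigma)\mu_0B}\le\sigma^{-1}e^{\lambda_0L/\sigma}\le e^{3\xi}.\tag{7}$$
Each of the following fails with probability at most $e^{-3\gamma}$:

- $B\le4\xi$. This follows from (7).
- All background jobs arriving in $[-L,\gamma]$ have size at most $4\xi$. This is a union bound.
- The busy period containing time 0 began after $-L$.

For the last claim, take $\theta=\sigma^2/4$. All service rates exceed 1, so the sum of $\kappa_j(\theta)$ over all classes is at most $\rho\theta/(1-\theta)\le\theta(1-\theta)$. If the busy period began in $(-i-1,-i]$, then at least $i$ units of work arrived in $(-i-1,0)$. By Chernoff's bound, this has probability at most $e^{1-\theta^2i}$. Now sum over $i\ge L$.

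In Steps 2–5, assume these three properties and $R>\gamma$. For times $s\le t\le\gamma$ in the busy period, (C1) and (C2) give $D_*(s,t)\le V(s,t)+O(\xi)$, and we have $D_0(s,t)\le B$. Hence
$$t-s\le V(s,t)+\sum_{j\in J}D_j(s,t)+O(\xi).\tag{8}$$

The *head job* of $j\in J$ is its oldest job present at time 0. We use the following notation.

- $X_j$ is the size of the head job, and $E_j$ is the service it has received by time 0.
- $h_j\le0$ is the time at which it became the oldest job of its class. If there is no head job, $X_j=E_j=h_j=0$.
- $Y_j$ is the service given in $(0,\gamma]$ to the other class-$j$ jobs.
- $M$ is the largest service that any light job of this busy period has received by time 0, or 0 if there is no such job.

At most one job is in service at time 0, so $\sum_jE_j\le M$. Number the light classes so that $h_1\le\dots\le h_q$. Let $\pi$ be this order, and define $\theta_j$, $b$ and $\psi_j$ from it.

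**Step 2: The period after time 0.** Put $F=V(0,\gamma)$. By (C1), (C2) and (8),
$$B\ge w_0(F-\omega),\qquad Y_j\le w_j(F+\omega),\qquad \gamma\le F+\sum_j(X_j-E_j+Y_j)+O(\xi).\tag{9}$$
Since $\mu_0w_0=\alpha$, these inequalities give
$$\mu_0B+\sum_j(X_j-E_j+\theta_jY_j)\ge\gamma+\Delta(\pi)F-O(\xi).\tag{10}$$

**Step 3: The head jobs.** All class-$j$ credit in $(h_j,0]$ goes to the head job, so $X_j\ge w_j(V(h_j,0)-\omega)$. Also $D_i(h_j,0)\le E_i+D_i(h_j,h_i)1_{\{i>j\}}$. Apply (8) to $[h_j,0]$, and recall that $(\mu_j-1)w_j=d_j$. This gives
$$\sum_j(\mu_j-1)X_j\ge\sum_jd_j|h_j|-\sum_{j<i}d_jD_i(h_j,h_i)-O(\epsilon M+\xi).\tag{11}$$

**Step 4: The other light jobs.** Let $s\le t\le0$ lie in the busy period. Apart from the job that is oldest at time $s$, all class-$j$ service in $(s,t]$ was credited in $(s,t]$. So $D_j(s,t)\le w_j(V(s,t)+\omega)+M$, and (8) yields
$$V(s,t)\ge\frac{t-s}{1+W}-qM-O(\xi).$$

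Fix $i\in J$. For $j\le i$, let $u_j$ be the start of the nonempty period of class $i$ that contains $h_j$. If class $i$ is empty at $h_j$, let $u_j=h_j$. For $u_j\le t<h_j$, (C2) gives
$$D_i(u_j,t)\ge w_i(V(u_j,t)-\omega)-H_i(t).$$
The oldest class-$i$ job at such a time $t$ leaves by time 0, so $H_i(t)\le M$. If $j=i$ and $u_i<h_i$, the predecessor of the head job leaves at $h_i$, so $H_i(t)\to0$ as $t\uparrow h_i$. Letting $t\uparrow h_j$, we get
$$D_i(u_j,h_j)\ge\tilde w_i(h_j-u_j)-w_i(qM+O(\xi))-M1_{\{j<i\}}.\tag{12}$$
This is trivially true when $u_j=h_j$.

Let $e_j=d_j$ for $j<i$, and let $e_i=\theta_i-\sum_{j<i}d_j>0$. On $[-L,\gamma]$ we then have $\psi_i=\sum_{j\le i}e_j1_{[h_j,\gamma]}$. Define
$$\phi_i=\sum_{j\le i}e_j1_{[\lfloor u_j\rfloor,\gamma]},\qquad Z_i=\int\phi_i\,dA_i'-\int\kappa_i(\phi_i)\,dt .$$
Here $A_i'$ is the arriving class-$i$ work with the head job removed, and the integrals are over $[-L,\gamma]$.

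The work $A_i'[u_j,\gamma]$ is at least $D_i(u_j,h_j)+D_i(h_j,h_i)+Y_i$. Multiply by $e_j$, sum over $j\le i$, and use (12):
$$\int\phi_i\,dA_i'\ge\tilde w_i\int(\phi_i-\psi_i)\,dt+\sum_{j:\,j<i}d_jD_i(h_j,h_i)+\theta_iY_i-w_i(qM+O(\xi))-\epsilon M .$$
Since $\psi_i\le\phi_i\le\theta_i$, convexity and (4) give $\kappa_i(\phi_i)\le\kappa_i(\psi_i)+\tilde w_i(\phi_i-\psi_i)$. We sum over $i$ and apply the equality case of Lemma 1:
$$\sum_iZ_i\ge\sum_{j<i}d_jD_i(h_j,h_i)+\sum_i\theta_iY_i-\sum_jd_j(\gamma+|h_j|)-O(q\epsilon M+\xi).\tag{13}$$

**Step 5: Summation.** Adding (10), (11) and (13) gives
$$\mu_0B+\sum_j(Z_j+\mu_jX_j)\ge\eta\gamma+\Delta(\pi)F+\sum_jE_j-O(q\epsilon M+\xi).\tag{14}$$

Let $\Phi_j$ consist of the zero function and all functions that can arise as $\phi_j$. This set is deterministic and has at most $1+q!(L+1)^q$ elements. Define
$$\Gamma_j=\max_{\phi\in\Phi_j}\ \max_{\mathcal M}\Big\{\int\phi\,dA_j^{\mathcal M}-\int\kappa_j(\phi)\,dt+\mu_j\cdot(\text{total size of }\mathcal M)\Big\}.$$
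Here $\mathcal M$ ranges over sets of at most two *marked* class-$j$ jobs arriving in $[-L,\gamma]$, and $A_j^{\mathcal M}$ is the input without them. Put $\Gamma=\mu_0B+\sum_{j\in J}\Gamma_j$.

Marking the head jobs shows that $\Gamma$ is at least the left side of (14). If a head job attains $M$, then $\sum_jE_j=M$. Otherwise, if $M>0$, we also mark the job that attains $M$, and gain at least $M/2$. Since $q\epsilon\le2N^{-3}$, the error term in $M$ is absorbed in both cases. Thus $\Gamma\ge\eta\gamma+\Delta(\pi)F-O(\xi)$. If $F\ge\gamma/2$, Lemma 2 now gives
$$\Gamma\ge(\eta+N\sigma/40)\gamma-O(\xi).\tag{15}$$

If $F<\gamma/2$, take $\phi=0$ and mark the head jobs. By (9) and $\mu_j\ge1.05$,
$$\Gamma\ge\alpha F+1.05\,(\gamma-(1+W)F)-O(\xi)\ge1.02\gamma .$$
So (15) holds in this case too.

**Step 6: The exponential moment.** For fixed $\phi$ and no marked job, the expression in braces has exponential moment 1. By Jensen's inequality, its exponential moment of order $1-\sigma$ is at most 1.

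By the Mecke formula (Last and Penrose 2017, Chapter 4), summing over marked jobs amounts to integrating over their intensity, with the remaining input keeping its original law. Each marked job therefore contributes a factor $\lambda_j(L+\gamma)/\sigma$. Hence
$$\mathbb E\,e^{(1-\sigma)\Gamma_j}\le|\Phi_j|\,\big(1+\lambda_j(L+\gamma)/\sigma\big)^2 .$$
The variables $B$ and $\Gamma_j$, $j\in J$, are independent, and $q^2\log L=O(\xi)$. With (7), this gives $\mathbb E\,e^{(1-\sigma)\Gamma}\le e^{O(\xi)}$. By Markov's inequality and (15),
$$P(R>\gamma)\le\exp\{-(\eta+N\sigma/40)\gamma+O(\sigma\gamma)\}+3e^{-3\gamma}.$$
For large $N$, this proves the lemma. ∎

### 4.2 Lower Bound on the Tail Probability

**Lemma 4.** *If a partition exists, then under DRR and under SCFQ,*
$$P(R>\gamma)\ge\exp\{-(\eta+N\sigma/100)\gamma\}.$$

*Proof.* Take an order $\pi$ with $\Delta(\pi)=O(\sigma)$.

**Step 1: The scenario.** For $F\in[0.9\gamma,\gamma]$, let $h_j=\gamma-w_jF/\nu_j$. By (4), $h_j\in[-\gamma/2,-\gamma/6]$. Define $b$ and $\psi_j$ by (5), and put
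$$v(t)=1-\sum_{i:\,h_i>t}\kappa_i'(b(t)),\qquad G_j=w_j\int_{h_j}^0v(t)\,dt .$$
The sum $\sum_jG_j$ is continuous in $F$ and lies in $[0,W\gamma]$. So we can fix $F$ such that
$$(1+W)F+\sum_jG_j=\gamma.\tag{16}$$

Let $t_0=-(\sigma^{-2}+1)\gamma$. On $[t_0,-\gamma)$, let $\psi_*$ be the constant with $\kappa_*'(\psi_*)=\rho_*+4\sigma^2$. This constant is $O(\sigma)$. Afterwards, let $\psi_*=0$. Let $\mathcal E$ be the event that all of the following hold.

- **(a)** The system is empty at $t_0$, no class-0 job arrives in $(t_0,0)$, and the tagged job has size greater than $w_0F$.
- **(b)** Each light class $j$ receives one *large* job in $(h_j,h_j+1]$, with size in $[G_j+w_j\xi,\ G_j+w_j\xi+1]$.
- **(c)** Leave out the large jobs. For each $j\in J\cup\{*\}$ and each subinterval of $(t_0,\gamma]$, the arriving class-$j$ work is within $\tau$ of the integral of $\kappa_j'(\psi_j)$ over that subinterval.

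By (c), all light and background jobs other than the large ones have size at most $\tau$.

**Step 2: Its probability.** Tilt the input of class $j$ by $\psi_j$. By Kolmogorov's maximal inequality, the bounds in (c) then fail with probability $O(|t_0|/\tau^2)\le1/2$. When they hold, the log-likelihood ratio $\int\psi_j\,dA_j-\int\kappa_j(\psi_j)\,dt$ of the input $A_j$ is at most $I_j+O(q\tau)$, where
$$I_j=\int_{t_0}^\gamma\big[\psi_j\kappa_j'(\psi_j)-\kappa_j(\psi_j)\big]dt .$$
For the background class, $I_*=O(\xi)$.

Requiring one additional job as in (b) multiplies the probability by $\lambda_j(1-e^{-\mu_j})e^{-\mu_j(G_j+w_j\xi)}$. Event (a) is independent of (b) and (c), and has probability $(1-\rho)e^{-\lambda_0|t_0|-\alpha F}$. Therefore
$$-\log P(\mathcal E)\le\alpha F+\sum_{j\in J}(\mu_jG_j+I_j)+O(\xi).$$
By the definitions and Lemma 1,
$$\sum_j\mu_jG_j=\sum_jG_j+\int_{t_0}^0bv\,dt,$$
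$$\sum_j\int_{t_0}^\gamma\psi_j\kappa_j'(\psi_j)\,dt=\int_{t_0}^0b(1-v)\,dt+F\Psi(\pi),$$
$$\sum_j\int_{t_0}^\gamma\kappa_j(\psi_j)\,dt\ge\int_{t_0}^0b\,dt+d(J)\gamma .$$
Combining these with (16), we obtain
$$-\log P(\mathcal E)\le\eta\gamma+\Delta(\pi)F+O(\xi)=(\eta+O(\sigma))\gamma.\tag{17}$$

**Step 3: The dynamics on $\mathcal E$ before time 0.** Let $t_1$ be the smaller of 0 and the first time a large job enters service. Then $t_1\ge-\gamma/2$.

Let $t_0\le s\le t\le t_1$ lie in one busy period. For $j\in J\cup\{*\}$, we have $D_j(s,t)\le w_j(V(s,t)+\omega)+\tau$. Summing over these classes gives $V(s,t)\ge(t-s)/(1+W)-O(q\tau)$.

Suppose that a light class $j$ is nonempty on $[s,t]$ and its large job has not yet arrived. By (C1) and (C2), it receives at least $\tilde w_j(t-s)-O(\tau)$ service. Its input on $[s,t]$ is at most $\nu_j(t-s)+\tau$. By (4), its backlog is therefore $O(\tau)$ before the large job arrives. From that arrival until $t_1$, only this backlog can be served. Hence
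$$D_j(s,t)=\int_s^t\kappa_j'(b(u))1_{\{u<h_j\}}\,du+O(\tau),\qquad t_0\le s\le t\le t_1.\tag{18}$$

By (18) and (c), the background backlog at time $-\gamma$ is at least $3\gamma-O(q\tau)$. So the background class is nonempty throughout $[-\gamma,\gamma]$, and on this interval
$$V(s,t)=D_*(s,t)+O(\tau).\tag{19}$$
Together with (18), this gives $V(s,t)=\int_s^tv\,du+O(q\tau)$ for $-\gamma\le s\le t\le t_1$.

By time $t_1$, the large job of class $j$ has thus received at most $G_j+O(\tau)$ credit, which is less than its size. By (C3), no large job enters service by time 0. In particular, $t_1=0$ and
$$w_jV(h_j,0)=G_j+O(\tau).\tag{20}$$

**Step 4: The dynamics on $\mathcal E$ after time 0.** Let $t_2$ be the first time in $[0,\gamma]$ at which the tagged job enters service or a light class is empty. If there is no such time, let $t_2=\gamma$. Then $R\ge t_2$. Suppose that $t_2<\gamma$, and put $F'=V(0,t_2)$.

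If the tagged job enters service at $t_2$, then (C2) and (C3) give $F'\ge F-O(\tau)$. If class $j$ is empty at $t_2$, then all its work arriving in $(h_j,t_2]$ was credited in that interval. By (C2) and (20),
$$G_j+w_j\xi+\nu_j(t_2-h_j)\le G_j+w_jF'+O(\tau).$$
Here $\nu_j(t_2-h_j)=w_jF-\nu_j(\gamma-t_2)$. So in both cases, by (4),
$$F'\ge F-\tfrac45(\gamma-t_2)-O(\tau)\ge\gamma/20.\tag{21}$$

Every light class $i$ is nonempty on $[h_i+1,t_2)$. By (C2), (19) and (20), it receives at least $G_i+w_iF'-O(\tau)$ credit there. By (21), this exceeds the size of its large job plus the $O(\tau)$ work ahead of that job. By (C1), the large job has therefore left by time $t_2$, and $H_i(t_2)\le\tau$. Since $D_i(h_i,0)=O(\tau)$ by (18), we get
$$D_i(0,t_2)\ge G_i+w_iF'-O(\tau).$$

We add the background service given by (19), and use (16) and (21):
$$t_2\ge(1+W)F'+\sum_iG_i-O(q\tau)\ge\gamma-\tfrac45(1+W)(\gamma-t_2)-O(q\tau).$$
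Hence $\gamma-t_2=O(q\tau)<\xi$. So $R>(1-\sigma)\gamma$ on $\mathcal E$. Applying this and (17) with $\gamma/(1-\sigma)$ in place of $\gamma$ proves the lemma for large $N$. ∎

### 4.3 From Tail Bounds to Hardness

**Theorem 1.** *Fix $c\in(0,1)$, and let the scheduler be DRR or SCFQ. In the model of Section 2, with the number of classes part of the input, consider two tasks:*

1. *return $\hat Q$ with $|\hat Q-Q_k(1-2^{-n})|\le n^{-c}\,Q_k(1-2^{-n})$;*
2. *return $\hat P$ within a factor $\exp(\gamma^{1-c})$ of $P(R_k>\gamma)$.*

*If a deterministic algorithm performs either task in time polynomial in the size, then $\mathrm P=\mathrm{NP}$. If a randomized algorithm does so with probability at least $2/3$ in expected polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Apply Construction 1 with $k=0$. Put $\eta_1=\eta+N\sigma/100$ and $\eta_2=\eta+N\sigma/50$. Both lie in $(1/2,1)$, and they differ by $N^{-15}/100$. Fix an integer $C\ge\max\{113,16/c\}$, and note that $\sigma^{-7}=N^{112}$.

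For task 1, take $n=N^C$. By Remark 1, the input has size polynomial in $N$. Lemmas 3 and 4 give
$$Q_0(1-2^{-n})\ge\frac{n\log2}{\eta_1}\ \text{ if a partition exists},\qquad Q_0(1-2^{-n})\le\frac{n\log2}{\eta_2}\ \text{ otherwise}.$$
The ratio of these bounds is at least $1+N^{-15}/100$, while $n^{-c}\le N^{-16}$. So for large $N$, the value $\hat Q$ decides the partition problem.

For task 2, take $\gamma=N^C$. The bounds of Lemmas 3 and 4 differ by the factor $\exp(\gamma N^{-15}/100)$, which exceeds $\exp(2\gamma^{1-c})$. So $\hat P$ also decides the partition problem. ∎

**Corollary 1.** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let the scheduler be DRR or SCFQ. Then no polynomial-time procedure can, on every input and with probability at least $0.9$, produce an unbiased estimator of $P(R_k>\gamma)$ whose expected cost per replication and relative variance are both polynomial in the size.*

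*Proof.* By Chebyshev's inequality, the mean of polynomially many replications is within a factor 2 of the true value with probability at least $0.9$. Stopping at a large enough polynomial time limit loses at most a further $0.1$ in probability. This performs task 2 with probability at least $0.7$. ∎

The corollary covers CE tuning over any family of distributions, state-dependent IS, and splitting.

## 5 COMPARISON WITH OTHER SCHEDULERS

We first check that the difficulty is absent from the model of Guang et al. (2022). We then show that, on our systems, it is caused by non-preemption.

### 5.1 Priority Queueing

The next statement is a routine consequence of classical results. We include it for contrast.

**Proposition 1.** *Under non-preemptive priorities, $Q_k(1-2^{-n})$ can be computed to additive error $\delta$ in deterministic time polynomial in the size and in $\log(1/\delta)$.*

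*Proof.* Let class 1 have the highest priority. The waiting time of class $k$ is distributed as the time needed to clear an initial workload together with all work of classes $l<k$ that arrives meanwhile. The initial workload has Laplace transform
$$\frac{1-\rho+\sum_{l>k}\rho_l\mu_l/(\mu_l+z)}{1-\sum_{l\le k}\rho_l\mu_l/(\mu_l+z)}$$
(Takagi 1991, Chapter 3). So it consists of at most one exponential piece, followed by a geometric number of exponential pieces, each of a randomly drawn class.

Clear these pieces first. Keep a count of the higher-priority arrivals, and draw the class of each one when it is served. End with the job's own service. This represents $R_k$ as the absorption time of a Markov chain whose state is a counter and one of at most $2K$ phases. Its jump rates are at most $\Lambda=\sum_l(\lambda_l+\mu_l)$.

Uniformization gives $P(R_k>\gamma)$ to additive error $\delta'$ from the first $O(\Lambda\gamma+\log(1/\delta'))$ steps. These steps visit polynomially many states and can be computed in rational arithmetic.

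The Chernoff bound on the busy period from Lemma 3, with $\theta=\frac12(1-\rho)\min_l\mu_l$, shows that the quantile is polynomially bounded. Also, $R_k$ has density at least $(1-\rho)\mu_ke^{-\mu_k\gamma}$ at $\gamma$. So bisection succeeds with $\log(1/\delta')$ polynomial in the size and in $\log(1/\delta)$. ∎

### 5.2 Preemptive Fair Sharing

Under GPS, the nonempty classes are served simultaneously, at rates proportional to their weights (Parekh and Gallager 1993).

**Proposition 2.** *Run the system of Construction 1 under GPS, and put $\bar W=1+W+w_0$. For $\gamma\ge\sigma^{-7}$,*
$$-\frac1\gamma\log P(R>\gamma)=\eta_G+O(\sigma),\qquad \eta_G=\frac{\alpha}{\bar W}+\sum_{j\in J}\Big(\sqrt{\mu_jw_j/\bar W}-\sqrt{\lambda_j}\Big)^2 .$$

*Proof.* Let $\vartheta_j\in(0.2,0.6)$ solve $\kappa_j'(\vartheta_j)=w_j/\bar W$. Put $\beta=(\alpha+\sum_jw_j\vartheta_j)/\bar W$. Then $\beta>\vartheta_j$ and $\eta_G=\beta-\sum_j\kappa_j(\vartheta_j)$.

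Take $L$ and $B$ as in Lemma 3. Suppose that $R>\gamma$ and that the busy period began after $-L$. Every class then satisfies $D_j(0,\gamma)\le w_jB/w_0$, and these services sum to $\gamma$. Hence
$$\beta\gamma\le\mu_0B+\sum_{j\in J}\vartheta_jD_j(0,\gamma).$$
Now $D_j(0,\gamma)$ is at most the class-$j$ input in $(0,\gamma]$ plus the workload that class $j$ would have at time 0 on its own server of speed $w_j/\bar W$. This M/M/1 workload has exponential moment $1+(\rho_j\bar W/w_j)^{1/2}\le2$ at $\vartheta_j$. Markov's inequality with exponent $1-\sigma$, together with (7), gives $P(R>\gamma)\le e^{-\eta_G\gamma+O(\xi)}$.

For the reverse bound, modify the event $\mathcal E$ of Lemma 4. Take $F=\gamma/\bar W$. Tilt light class $j$ by 0 before time 0 and by $\vartheta_j$ afterwards. Let its large job arrive in $(-1,0]$ with size in $[2\tau,2\tau+1]$. As in Step 2 of that proof, the event has probability at least $e^{-\eta_G\gamma-O(\xi)}$.

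The guaranteed rates $w_j/\bar W$ keep the light backlogs $O(\tau)$, so the background class is again nonempty on $[-\gamma,\gamma]$. From time 0, each class is served at rate $w_j/\bar W$ as long as all classes are nonempty. By (c), no light class empties, and so $R>\gamma$. ∎

The error $O(\sigma)$ is smaller than the gap $N\sigma/100$ between Lemmas 3 and 4. Thus, on these systems, an explicit formula achieves under GPS an accuracy that is NP-hard under DRR and SCFQ.

## 6 CONCLUSION

In this paper, we showed that tail quantile estimation for a Markovian single-server queue is polynomial under priorities and NP-hard under DRR and SCFQ. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no extension of the framework of Guang et al. (2022) to these schedulers can reach relative error $n^{-c}$ at polynomial cost on all inputs.

This is a worst-case result. The reduction uses a growing number of classes, a load close to 1, unbounded exponential job sizes, and polynomials of high degree. It does not exclude efficient methods for a fixed number of classes, for bounded packet sizes, or for a constant relative error in the quantile. It also does not cover the original form of WFQ, whose virtual time follows a GPS system. We leave these cases open.
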